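# A Short Proof of the Oracle Rate for Regularization-Based Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Zhao, Wang, Huang and Lin (2024), which determines the optimal weights and the exact estimation error of generalized $\ell_2$-regularization in continual linear regression. The original argument minimizes the error task by task and then solves a nonlinear recursion for the minima. We avoid both steps by observing that the inner product of the error with a running sum of the noise does not depend on the weights. The Cauchy–Schwarz inequality then bounds the error for all weights at once, and the optimal weights make the error proportional to that sum. The proof is self-contained and needs no rank condition. The same observation gives the best error achievable with unrestricted weight matrices, even when the covariance matrices do not commute.

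## 1. Introduction

In continual learning, tasks arrive one after another, and the data of a task are discarded once it has been learned. A standard way to retain earlier knowledge is to penalize the distance between the new estimate and the previous one (Kirkpatrick et al., 2017). A weak penalty loses what the old tasks taught, while a strong one wastes the new samples.

Zhao et al. (2024) found the exact balance for linear regression tasks with a common parameter and commuting covariance matrices. Their Theorem 4.2 gives a recursion for the error, identifies the weights that minimize it, and evaluates the minimum. This minimum is no larger than the error of least squares on the pooled data.

Their proof reaches the optimum through a sequence of minimization problems, each depending on the solution of the one before. We show that none of these problems has to be solved. Our contributions are the following.

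- We identify an inner product that every update preserves, whatever weights it uses.
- We deduce the whole theorem from two linear recursions and one application of the Cauchy–Schwarz inequality. The complete proof is Appendix A.
- We apply the same argument to noncommuting covariance matrices and unrestricted weights. This extension is not used in the main proof.

### 1.1 Related Work

**Theory of regularized continual learning.** The closest work is Zhao et al. (2024), to whom the theorem is due. Li et al. (2023) had earlier treated two tasks with an isotropic penalty. Later studies address memory constraints under random design (Li et al., 2025), random task orderings (Levinstein et al., 2025), high-dimensional limits (Karpel et al., 2026; Karpel & Soudry, 2026), and dependent nonlinear tasks (Peng et al., 2026). These concern different models, and we know of no later proof of the theorem itself.

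**Recursive estimation.** It is classical that accumulating covariance matrices in the penalty reproduces a batch ridge estimator. This is recursive least squares, and it underlies the equality case of our proof. Peng & Vidal (2025) explain how it and the filter of Kalman (1960) relate to continual learning. We treat the initial estimate as one more observation, as in Theil & Goldberger (1961) and Duncan & Horn (1972). For a single task, the optimal weights are those of Hoerl & Kennard (1970).

**Information inequalities.** Pairing an error with a score and applying Cauchy–Schwarz is the usual proof of the Cramér–Rao and van Trees inequalities (Gill & Levit, 1995; Lenstra, 2005). We borrow this idea but invoke neither inequality. Here the estimators are biased, the parameter is fixed, and the noise need not have a density. Our observation is that the update equation itself supplies the required inner product.

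## 2. Continual Linear Regression

**Data.** Task $t\in[T]$ provides a design matrix $X_t\in\mathbb R^{n_t\times p}$ and responses
$$
y_t=X_tw_*+\varepsilon_t ,
$$
where $w_*\in\mathbb R^p$ is shared by all tasks. We write $\Sigma_t:=X_t^\top X_t/n_t$. This matrix may be singular.

**Evaluation metric.** The estimation error of $\hat w$ is $\mathcal L(\hat w):=\mathbb E\|\hat w-w_*\|^2$.

**Oracle estimator.** The benchmark $\hat w^{(\mathrm{ORA})}$ minimizes the pooled loss $\sum_{t=1}^T\|X_tw-y_t\|^2$.

**Learning algorithm.** Generalized $\ell_2$-regularization starts from $\hat w_0=0$ and computes
$$
\hat w_t:=\arg\min_w\Big\{\frac1{n_t}\|X_tw-y_t\|^2+(w-\hat w_{t-1})^\top H_t(w-\hat w_{t-1})\Big\}. \tag{1}
$$
We call the weight matrices $H_t$ *admissible* if they are nonrandom and symmetric and each $\Sigma_t+H_t$ is positive definite. The last condition says exactly that (1) has a unique solution.

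## 3. Generalized $\ell_2$-Regularization With Optimal Weights

### 3.1 Assumptions

**Assumption 3.1 (Fixed design).** The matrices $X_t$ are nonrandom. All entries of $\varepsilon_1,\dots,\varepsilon_T$ are independent, with mean zero and variance $\sigma^2>0$.

**Assumption 3.2 (Commuting covariance matrices).** The matrices $\Sigma_t$ commute. Equivalently, there is an orthogonal matrix $U=(u_1,\dots,u_p)$ with $\Sigma_tu_j=\gamma_j^{(t)}u_j$ for all $j$ and $t$.

Zhao et al. (2024) also require $\sum_t\gamma_j^{(t)}>0$ for every $j$. We need this only for the comparison with the oracle estimator.

### 3.2 Main Result

For $j\in[p]$ and $0\le t\le T$, let
$$
e_j^{(t)}:=\big(u_j^\top(\hat w_t-w_*)\big)^2,\qquad
s_j^{(t)}:=\frac{\sigma^2}{e_j^{(0)}}+\sum_{\tau=1}^t n_\tau\gamma_j^{(\tau)} .
$$
If $e_j^{(0)}=0$, then $s_j^{(t)}=\infty$ and the optimal weight below is infinite. As usual, an infinite weight means that (1) is solved with the coordinate $u_j^\top w$ held at its previous value, and $\sigma^2/\infty=0$.

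**Theorem 3.1 (Zhao et al., 2024, Theorem 4.2).** *Let Assumptions 3.1 and 3.2 hold, and consider admissible weights $H_t=U\,\mathrm{diag}\{\lambda_1^{(t)},\dots,\lambda_p^{(t)}\}\,U^\top$.*

*(i) For all $j\in[p]$ and $t\in[T]$,*
$$
\mathbb E e_j^{(t)}=\mathbb E e_j^{(t-1)}-\frac{2\gamma_j^{(t)}\,\mathbb E e_j^{(t-1)}}{\lambda_j^{(t)}+\gamma_j^{(t)}}
+\frac{(\gamma_j^{(t)})^2\,\mathbb E e_j^{(t-1)}+\gamma_j^{(t)}\sigma^2/n_t}{(\lambda_j^{(t)}+\gamma_j^{(t)})^2}. \tag{2}
$$

*(ii) Every such sequence of weights satisfies $\mathbb E e_j^{(t)}\ge\sigma^2/s_j^{(t)}$ for all $j$ and $t$.*

*(iii) The choice*
$$
\lambda_j^{(t)}=s_j^{(t-1)}/n_t,\qquad j\in[p],\ t\in[T], \tag{3}
$$
*gives equality in (ii) for all $j$ and $t$. It therefore minimizes (2), and*
$$
\mathcal L(\hat w_t)=\sum_{j=1}^p\frac{\sigma^2}{\sigma^2/e_j^{(0)}+\gamma_j^{(1)}n_1+\dots+\gamma_j^{(t)}n_t}. \tag{4}
$$

Part (ii) spells out the minimality claim of the original statement. It covers competitors that change the weights at task $t$ only, as well as those that change the entire sequence.

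The error (4) is nonincreasing in $t$. If $G:=\sum_{t=1}^TX_t^\top X_t$ is invertible, the oracle estimator is unbiased with covariance $\sigma^2G^{-1}$. Its error is then (4) at $t=T$ with the terms $\sigma^2/e_j^{(0)}$ deleted. Hence $\mathcal L(\hat w_T)\le\mathcal L(\hat w^{(\mathrm{ORA})})$ under (3).

The idea of the proof is as follows. Fix a direction $u_j$. Let $d_t$ be the signed error in that direction, and let $z_t$ be the running sum of the noise terms $u_j^\top X_\tau^\top\varepsilon_\tau$, started at a suitable constant. Changing the weights changes $d_t$, but $\mathbb E[d_tz_t]=\sigma^2$ always holds. All achievable errors thus lie in one hyperplane of $L^2$ with normal $z_t$. The shortest vector in that hyperplane is a multiple of $z_t$, and the weights (3) produce it.

### 3.3 Comparison With Other Arguments

**The original proof.** Both proofs are elementary, and both obtain (i) from the first-order condition of (1). They differ in how they reach (ii) and (iii). Appendix B of Zhao et al. (2024) proceeds in four steps:

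1. It separates the cases $\gamma_j^{(t)}=0$ and $\gamma_j^{(t)}>0$.
2. It minimizes (2) as a quadratic in $1/(\lambda_j^{(t)}+\gamma_j^{(t)})$.
3. It substitutes the minimizer to obtain a nonlinear recursion for the optimal error.
4. It solves that recursion by induction from the first task with $\gamma_j^{(t)}>0$, and then recovers the weights.

Our proof has none of these steps, and it does not use (2) to establish optimality. The only recursions it solves are running sums and one whose solution is constant. It never divides by $\gamma_j^{(t)}$, so zero eigenvalues need no separate treatment.

**Reduction to filtering.** One can also replace $w_*$ by a random vector with suitable second moments, check that the risk is unchanged, identify (1) under (3) with the Kalman filter, and cite the optimality of that filter among linear estimators. The cited theorem then contains (ii). Our argument proves the optimality directly and needs no change of model.

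## 4. Extension

Theorem 3.1 concerns weights that are diagonal in the basis $U$. The preserved inner product does not rely on such a basis, so it also settles the unrestricted problem.

**Theorem 4.1.** *Under Assumption 3.1 alone, for each $t\in[T]$,*
$$
\inf_{H_1,\dots,H_t\ \mathrm{admissible}}\mathcal L(\hat w_t)=\frac{\sigma^2\|w_*\|^2}{\sigma^2+\sum_{\tau=1}^t\|X_\tau w_*\|^2}. \tag{5}
$$

The right-hand side is the risk of the classical minimum mean square error linear estimator on the pooled data (Theil, 1971; Farebrother, 1975). The theorem says that the sequential scheme (1) can approach it.

This value can be strictly smaller than (4). For one task with $\sigma=1$, $X_1^\top X_1=\mathrm{diag}\{1,2\}$ and $w_*=(1,1)^\top$, formula (4) gives $5/6$ and formula (5) gives $1/2$. The restriction on the weights in Theorem 3.1(ii) is therefore necessary. The weights used in both theorems depend on $w_*$, so both values are benchmarks for ideal tuning.

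## 5. Conclusion

The optimal weights for generalized $\ell_2$-regularization can be found without optimizing the error recursion. Every update preserves the inner product of the error with the accumulated noise, and the error is smallest when the two are proportional. This yields the theorem of Zhao et al. (2024) in full.

## References

Duncan, D. B. and Horn, S. D. Linear dynamic recursive estimation from the viewpoint of regression analysis. *Journal of the American Statistical Association*, 67, 1972.

Farebrother, R. W. The minimum mean square error linear estimator and ridge regression. *Technometrics*, 17, 1975.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

Hoerl, A. E. and Kennard, R. W. Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics*, 12, 1970.

Kalman, R. E. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 82, 1960.

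Karpel, G., Moroshko, E., Levinstein, R., Meir, R., Soudry, D., and Evron, I. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844, 2026.

Karpel, G. and Soudry, D. Optimal explicit and implicit regularization strengths in high-dimensional continual linear regression. arXiv:2610.20804, 2026.

Kirkpatrick, J. et al. Overcoming catastrophic forgetting in neural networks. *Proceedings of the National Academy of Sciences*, 114, 2017.

Lenstra, A. J. Cramér–Rao revisited. *Bernoulli*, 11, 2005.

Levinstein, R., Attia, A., Schliserman, M., Sherman, U., Koren, T., Soudry, D., and Evron, I. Optimal rates in continual linear regression via increasing regularization. arXiv:2506.06501, 2025.

Li, H., Wu, J., and Braverman, V. Fixed design analysis of regularization-based continual learning. In *Conference on Lifelong Learning Agents*, 2023.

Li, H., Wu, J., and Braverman, V. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039, 2025.

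Peng, L., Tadipatri, U. K. R., Xu, Z., Eaton, E., and Vidal, R. Recovery guarantees for continual learning of dependent tasks: Memory, data-dependent regularization, and data-dependent weights. arXiv:2604.17578, 2026.

Peng, L. and Vidal, R. Mathematics of continual learning. arXiv:2504.17963, 2025.

Theil, H. *Principles of Econometrics*. Wiley, 1971.

Theil, H. and Goldberger, A. S. On pure and mixed statistical estimation in economics. *International Economic Review*, 2, 1961.

Zhao, X., Wang, H., Huang, W., and Lin, W. A statistical theory of regularization-based continual learning. In *International Conference on Machine Learning*, 2024. arXiv:2406.06213.

# Appendix

## A. Proof for Section 3

**Proof of Theorem 3.1.** Fix $j$, write $s_t:=s_j^{(t)}$, and put
$$
d_t:=u_j^\top(\hat w_t-w_*),\qquad a_t:=n_t\gamma_j^{(t)},\qquad b_t:=n_t\lambda_j^{(t)},\qquad \xi_t:=u_j^\top X_t^\top\varepsilon_t .
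$$
Admissibility gives $a_t+b_t>0$. Suppose that $d_0\ne0$, so that $s_0=\sigma^2/d_0^2$, and define $z_t:=s_0d_0+\xi_1+\dots+\xi_t$.

The derivative of the objective (1) along $u_j$ vanishes at $\hat w_t$, which says that $a_td_t-\xi_t+b_t(d_t-d_{t-1})=0$. Thus
$$
(a_t+b_t)\,d_t=b_td_{t-1}+\xi_t,\qquad\qquad z_t=z_{t-1}+\xi_t. \tag{6}
$$
The variable $\xi_t$ has mean zero and variance $\sigma^2\|X_tu_j\|^2=\sigma^2a_t$. It is independent of $d_{t-1}$ and $z_{t-1}$, which are affine functions of the earlier noise. Multiplying the equations in (6) in pairs and taking expectations therefore gives
$$
(a_t+b_t)^2\,\mathbb E[d_t^2]=b_t^2\,\mathbb E[d_{t-1}^2]+\sigma^2a_t, \tag{7}
$$
$$
(a_t+b_t)\,\mathbb E[d_tz_t]=b_t\,\mathbb E[d_{t-1}z_{t-1}]+\sigma^2a_t, \tag{8}
$$
$$
\mathbb E[z_t^2]=\mathbb E[z_{t-1}^2]+\sigma^2a_t. \tag{9}
$$

*Part (i).* Divide (7) by $(a_t+b_t)^2$ and expand $\big(\frac{b_t}{a_t+b_t}\big)^2=\big(1-\frac{a_t}{a_t+b_t}\big)^2$. This is (2).

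*Part (ii).* Since $d_0z_0=\sigma^2$, equation (8) gives $\mathbb E[d_tz_t]=\sigma^2$ for every $t$. Since $z_0^2=\sigma^2s_0$, equation (9) gives $\mathbb E[z_t^2]=\sigma^2s_t$. By Cauchy–Schwarz,
$$
\mathbb E[d_t^2]\ \ge\ \frac{(\mathbb E[d_tz_t])^2}{\mathbb E[z_t^2]}=\frac{\sigma^2}{s_t}.
$$

*Part (iii).* The choice (3) is $b_t=s_{t-1}$, so $a_t+b_t=s_t>0$. By (6), the sequences $s_td_t$ and $z_t$ then have the same increments. They agree at $t=0$, so $d_t=z_t/s_t$ and $\mathbb E[d_t^2]=\sigma^2/s_t$.

If instead $d_0=0$, then (7) and hence (i) still hold, because they do not involve $z_t$. The bound in (ii) is zero, and the infinite weights (3) attain it by keeping $d_t=0$.

Summing over the orthonormal directions $u_j$ gives (4). ∎

## B. Proof for Section 4

**Proof of Theorem 4.1.** Put $\delta_t:=\hat w_t-w_*$, $A_t:=X_t^\top X_t$, $B_t:=n_tH_t$, $g_t:=X_t^\top\varepsilon_t$ and $G_t:=A_1+\dots+A_t$, with $G_0:=0$. This time let $z_t:=-\sigma^2+w_*^\top(g_1+\dots+g_t)$. The analogue of (6) is
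$$
(A_t+B_t)\,\delta_t=B_t\delta_{t-1}+g_t,\qquad\qquad z_t=z_{t-1}+w_*^\top g_t, \tag{10}
$$
where $g_t$ has mean zero and covariance $\sigma^2A_t$, and is independent of the earlier noise.

*Lower bound.* Multiplying the two equations and taking expectations gives
$$
(A_t+B_t)\,\mathbb E[\delta_tz_t]=B_t\,\mathbb E[\delta_{t-1}z_{t-1}]+\sigma^2A_tw_* .
$$
As $\delta_0z_0=\sigma^2w_*$ and $A_t+B_t$ is invertible, $\mathbb E[\delta_tz_t]=\sigma^2w_*$ for every $t$. Moreover, $\mathbb E[z_t^2]=\sigma^2(\sigma^2+w_*^\top G_tw_*)$. Applying Cauchy–Schwarz in each coordinate and summing, we obtain
$$
\mathcal L(\hat w_t)\ge\frac{\|\mathbb E[\delta_tz_t]\|^2}{\mathbb E[z_t^2]}=\frac{\sigma^2\|w_*\|^2}{\sigma^2+w_*^\top G_tw_*},
$$
which is the right-hand side of (5).

*Upper bound.* For $\eta>0$, let $M:=w_*w_*^\top+\eta I$ and $S_t:=\sigma^2M^{-1}+G_t$, and take the admissible weights given by $B_t=S_{t-1}$. The first equation of (10) telescopes to
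$$
S_t\delta_t=-\sigma^2M^{-1}w_*+g_1+\dots+g_t .
$$
Since $w_*w_*^\top\preceq M$,
$$
S_t\,\mathbb E[\delta_t\delta_t^\top]\,S_t=\sigma^4M^{-1}w_*w_*^\top M^{-1}+\sigma^2G_t\preceq\sigma^2S_t .
$$
Consequently,
$$
\mathcal L(\hat w_t)\le\sigma^2\,\mathrm{tr}\,S_t^{-1}=\sigma^2\,\mathrm{tr}\big\{(\sigma^2I+MG_t)^{-1}M\big\}. \tag{11}
$$
As $\eta\to0$, the matrix $\sigma^2I+MG_t$ tends to $\sigma^2I+w_*w_*^\top G_t$. This limit has determinant $\sigma^{2(p-1)}(\sigma^2+w_*^\top G_tw_*)>0$, and it maps $w_*$ to $(\sigma^2+w_*^\top G_tw_*)\,w_*$. Hence the right-hand side of (11) tends to $\sigma^2\|w_*\|^2/(\sigma^2+w_*^\top G_tw_*)$, which matches the lower bound. ∎
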